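\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\newcommand{\La}{\left\langle}
\newcommand{\Ra}{\right\rangle}

\title{The Lifetime of Self-averaging in On-line Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Self-averaging can end at a finite time, although the deterministic equations
of on-line learning remain regular. We consider linear networks of fixed width
with $N$ Gaussian inputs, in which each layer is trained by the least mean
squares rule on its own sub-Gaussian targets. For two layers and generic
initial weights, the mean square deviation of the order parameters from their
deterministic trajectory is $O(1/N)$ before an explicit time $t_c$. After $t_c$
it is $\exp(N^2\psi(t)+o(N^2))$, with an explicit $\psi(t)>0$, and the mean
generalization error diverges as well. With three or more layers the divergence
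sets in at once, and we determine its rate. Convergence in probability holds
throughout. Convergence before $t_c$ follows from a general growth condition
which admits quadratic increments.
\end{abstract}

A network with $N$ inputs which learns on-line sees every training example
once. For large $N$ its state after $tN$ examples is summarized by a few order
parameters $Q^{tN}$, and these follow the solution $Q(t)$ of a differential
equation, see e.g.\ \cite{SS}. Reents and Urbanczik \cite{RU} proved that
$Q^{tN}$ converges to $Q(t)$ in mean square, and is thus self-averaging, if the
increments of $Q$ grow at most linearly with $Q$. Without this global constraint
they obtained convergence in probability. They also gave a random walk for which
rare input sequences make the average of $Q^{tN}$ diverge at every $t>0$.

So in one case self-averaging lasts forever, and in the other it never begins.
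Here we ask whether it can have a finite lifetime. We show that it does for a
standard arrangement: a linear read-out which is trained on the outputs of a
first layer while that layer is still learning, both by the least mean squares
(LMS) rule. Such two-stage schemes are used to combine adaptive filters
\cite{Koz}. For Gaussian inputs and generic initial weights we find the lifetime
of every moment of order $p\geq1$, and the rate at which the moment diverges
afterwards.

Work since \cite{RU} has proved convergence in the mean for two-layer networks
with bounded activation \cite{Gol}, and convergence in law under local
hypotheses \cite{BGJ}. On the negative side, the moments of Euler's method
diverge for coefficients of superlinear polynomial growth \cite{HJK}. As in
\cite{RU}, rare paths then grow doubly exponentially and no interval of
convergence is left. Moment bounds for linear recursions driven by a Markov
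chain are given in \cite{Dur}, but the coefficients may only grow like a power
of the logarithm of a Lyapunov function of the chain. This is too restrictive
here, since LMS produces power law tails \cite{GSZ}. Closest in mechanism is the
work of Pirjol and Zhu \cite{PZ} on products of factors $1+\rho X_i$, where $X$
is a geometric Brownian motion. As in their analysis, an early fluctuation will
count once for each later step. In their model, however, the moments grow
exponentially in both phases, and the transition is a singularity of the growth
rate. We know of no earlier case in which the averages of a learning process
follow the deterministic equations up to a finite time and diverge after it.

We begin with the smallest network which shows the effect and then state the
results. Next we give a growth condition for general on-line processes and prove
that it ensures self-averaging for a limited time. Applying it to two layers and
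constructing the relevant rare sequences shows that this time cannot be
improved. The last paragraphs treat deeper networks and a small change of the
rule which removes the transition.

The smallest network has a weight vector $w\in{\mathbb R}^N$ and one output
weight $a$. An input $\xi$ with independent standard normal components produces
the field $h=w^T\xi$ and the output $ah$. Both are to approximate $s=B^T\xi$,
where $B$ is a unit vector. Denoting updated quantities by a prime, the rule is
\begin{equation}
w'=w+\frac{\eta}{N}(s-h)\,\xi\,,\qquad a'=a+\frac{\eta_2}{N}(s-ah)\,h\,.
\label{small}
\end{equation}
For $r=B^Tw$, $q=|w|^2$ and $a$ one finds
\begin{equation}
\dot r=\eta(1-r),\quad \dot q=2\eta(r-q)+\eta^2(1-2r+q),\quad
\dot a=\eta_2(r-qa).
\label{smallode}
\end{equation}
If $0<\eta<2$, every trajectory tends to $r=q=a=1$. But the increment of $a$
contains the product $qa$, so the growth constraint of \cite{RU} is violated.

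A heuristic argument shows what to expect. Let the components of $\xi$ along $w$
and orthogonal to $w$ have squared lengths $uN$ and $vN$. Such an input has a
probability of about $e^{-NI}$, and it multiplies a large $q$ by $M$, where
\begin{equation}
I(u,v)=\tfrac12(u+v-1-\ln v)\,,\qquad M(u,v)=(1-\eta u)^2+\eta^2uv\,.
\label{IM}
\end{equation}
(The moments of this factor also determine the tail exponent in \cite{GSZ}.)
Once $q\gg N$, every step multiplies $|a|$ by roughly $q/N$. An input presented
$j$ steps before the end thus multiplies $|a|^p$ by $M^{pj}$, and this outweighs
its small probability if $pj\ln M>NI$. We therefore define, with $u\geq0$ and
$v>0$,
\begin{equation}
\lambda_c=\inf_{M(u,v)>1}\frac{I(u,v)}{\ln M(u,v)}\,,\qquad
\gamma(\lambda)=\sup_{u,v}\,\bigl[\lambda\ln M(u,v)-I(u,v)\bigr]\,.
\label{gamma}
\end{equation}
We shall see that $0<\lambda_c<\infty$, and that $\gamma$ is continuous,
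vanishes on $[0,\lambda_c]$ and is positive beyond.

The results hold for any fixed number $D$ of layers, fixed widths
$K_1,\ldots,K_D$ and fixed learning rates $\eta_l>0$. We write $\eta=\eta_1$.
Layer $l$ has a $K_{l-1}\times K_l$ weight matrix $W_l$, where $K_0=N$, and is
updated by
\begin{equation}
W_l'=W_l+\frac{\eta_l}{N}\,h_{l-1}(s_l-h_l)^T\,,\qquad
h_0=\xi,\quad h_l=W_l^Th_{l-1}\,.
\label{rule}
\end{equation}
The examples $(\xi,s)$, $s=(s_1,\ldots,s_D)$, are independent and $\xi$ is
standard normal. The conditional law of $s$ depends on $\xi$ only through
$y=B^T\xi$, where $B$ has a fixed number of orthonormal columns. This law does
not depend on $N$, and $\langle e^{\beta|s|^2}\rangle<\infty$ for some
$\beta>0$. The order parameters are
\[
Q=(B^TW_1,\;W_1^TW_1,\;W_2,\ldots,W_D)\,.
\]
The generalization error $\epsilon_g=\frac12\langle|s_D-h_D|^2\rangle_\xi$ is a
polynomial in $Q$. Here $\langle\cdot\rangle_\xi$ is the average over one example
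at fixed weights, while $\langle\cdot\rangle$ averages over the whole sequence.
Superscripts count steps, $tN$ is rounded down, and $|\cdot|$ is the Euclidean
norm, also for matrices. Constants $c,C>0$ do not depend on $N$ or on the current
weights, and $N$ is always large enough.

The field $h_1$ is the sum of $W_1^TBy$ and a centered Gaussian vector which is
independent of $(y,s)$. Also $|\xi|^2/N=1+O(N^{-1/2})$ in every moment. So $N$
times the mean increment of $Q$ equals a polynomial $G(Q)$, up to $O(N^{-1/2})$
on bounded sets. Each block of $G$ is affine in its own variable and otherwise
depends only on the preceding blocks. Hence $\dot Q=G(Q)$ has a solution for all
$t\geq0$. We take deterministic initial weights with
$|Q^0-Q(0)|=O(N^{-1/2})$, and call them {\em generic} if the part of
$W_1^0W_2^0\cdots W_D^0$ orthogonal to $B$ has a norm bounded away from zero. In
(\ref{small}) this means $a(0)\neq0$ and $q(0)>r(0)^2$. Some such condition is
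needed for divergence, since at $w=B$, $a=1$ nothing moves.

For every $D$ and $t$, $Q^{tN}$ converges to $Q(t)$ in probability, and for
$D=1$ it converges in mean square by \cite{RU}. We shall prove the following,
for $p\geq1$ and $t>0$.
\begin{description}
\item[(I)] If $D=2$ and $pt<\lambda_c$, then
\[
\La|Q^{tN}-Q(t)|^p\Ra=O(N^{-p/2})\,.
\]
If $2t<\lambda_c$, then also
$\langle|\epsilon_g(Q^{tN})-\epsilon_g(Q(t))|\rangle=O(N^{-1/2})$.
\item[(II)] If $D=2$, $pt>\lambda_c$ and the initial weights are generic, then
\[
\lim_{N\to\infty}\frac1{N^2}\ln\La|Q^{tN}-Q(t)|^p\Ra
=\int_0^t\gamma(p\tau)\,d\tau>0\,.
\]
If $2t>\lambda_c$, then $N^{-2}\ln\langle\epsilon_g(Q^{tN})\rangle$ tends to
this integral with $p=2$.
\item[(III)] If $D\geq3$ and the initial weights are generic, then
\[
\lim_{N\to\infty}\frac1{N^D\ln N}\ln\La|Q^{tN}-Q(t)|^p\Ra
=p\,\frac{(D-2)\,2^{D-1}}{D!}\;t^D\,.
\]
\end{description}
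For two layers self-averaging thus ends at $t_c=\lambda_c/2$. This time depends
only on the learning rate of the first layer. It is the same for all widths, all
targets and all $\eta_2$, however small. For $\eta=1$ the infimum in
(\ref{gamma}) is attained at $v=2$, and numerically $t_c\approx0.354$.

To prove (I), we consider any on-line process with state $J$ and finitely many
order parameters $Q=Q(J)$ which obey
\begin{equation}
Q^{\mu+1}=Q^\mu+N^{-1}F(J^\mu,\xi^\mu)\,.
\end{equation}
The examples $\xi^\mu$ are independent and $J^0$ is deterministic. Let $Q(t)$
solve $\dot Q=G(Q)$ for $0\leq t\leq\alpha$, and let $U$ be the set of possible
values of $Q$ within a distance $\epsilon_0>0$ of this trajectory. The first two
conditions are quantitative forms of the local ones in \cite{RU}.
\begin{description}
\item[(a)] $G$ is Lipschitz on $U$.
\item[(b)] $|Q^0-Q(0)|\leq CN^{-1/2}$. For $Q\in U$ one has
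$|\langle F\rangle_\xi-G(Q)|\leq CN^{-1/2}$, and
$\langle|F|^j\rangle_\xi\leq C_j$ for every $j$.
\end{description}
The linear growth constraint is replaced by two conditions. They involve a
number $\lambda>0$ and a function $q(J)\geq0$ with $q(J^0)\leq C$. For every $J$
there are to be nonnegative functions $m,Y,Z$ of the current example such that:
\begin{description}
\item[(c1)] $q'\leq q(1+m)+Y/N$, where
$\langle(1+m)^{\lambda N}\rangle_\xi\leq C$ and
$\langle e^{j\sqrt Y}\rangle_\xi\leq C_j$ for every $j$.
\item[(c2)] $|F|\leq Z\,(1+q)(1+|Q|)$, where $\langle Z^j\rangle_\xi\leq C_j$
for every $j$.
\end{description}
So the increments may be quadratic, provided that one of the two factors has
controlled moments of order $N$. We claim that under these conditions
\begin{equation}
\La|Q^{tN}-Q(t)|^p\Ra=O(N^{-p/2})\qquad
\mbox{if }\;p\geq1,\;\;t\leq\alpha,\;\;pt<\lambda\,.
\label{general}
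\end{equation}

The local part of the proof is standard. Put $L=\lfloor tN\rfloor$ and
$\Delta^\mu=Q^\mu-Q(\mu/N)$, and let $T$ be the first step with
$|\Delta^\mu|>\epsilon_0$. For $\mu<T$, conditions (a) and (b) give
\[
\Delta^{\mu+1}-\Delta^\mu=N^{-1}(F-\langle F\rangle_\xi)
+N^{-1}O(|\Delta^\mu|+N^{-1/2})\,.
\]
The first term is a martingale increment. By the inequalities of Gronwall and
Burkholder, for every $j\geq2$,
\begin{equation}
\Bigl\langle\max_{\mu\leq\min(T,L)}|\Delta^\mu|^j\Bigr\rangle=O(N^{-j/2})\,,
\qquad {\rm Prob}(T\leq L)=O(N^{-j/2})\,.
\label{local}
\end{equation}
In particular, (a) and (b) alone give convergence in probability.

For the global part, choose $\delta>0$ and $\theta>1$ with
$\theta(pt+\delta)\leq\lambda$. With a constant $b>0$ to be fixed below, define
\begin{gather}
n_\mu=\delta N+p(L-\mu),\qquad g_\mu=e^{b(L-\mu)/N},\qquad
X_\mu=1+g_\mu q^\mu/N,\nonumber\\
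\Phi^\mu=(1+|Q^\mu|)^p\,X_\mu^{\,n_\mu}\,.
\end{gather}
The falling exponent $n_\mu$ will pay for the growth of $Q$ when $q\gg N$, and
the falling scale $g_\mu$ will pay for the fluctuations of a single step. Fix
$\mu<L$ and write $Q=Q^\mu$, $q=q^\mu$, $n=n_{\mu+1}$, $g=g_{\mu+1}$,
$X=1+gq/N$ and $x=1-1/X$. Then $0\leq x<1$ and $q/N\leq gq/N=xX$. So (c1) and
(c2) imply
\begin{align}
X_{\mu+1}&\leq X\,(1+xm)(1+gY/N^2)\,,\nonumber\\
1+|Q^{\mu+1}|&\leq(1+|Q|)\,X\,\bigl(1+Z(x+1/N)\bigr)\,,
\label{step}
\end{align}
and since $n+p=n_\mu$,
\[
\Phi^{\mu+1}\leq(1+|Q|)^pX^{n_\mu}\,(1+xm)^n\,(1+gY/N^2)^n\,
\bigl(1+Z(x+1/N)\bigr)^p\,.
\]
We apply H\"older's inequality to the last three factors, with the exponents
$\theta,\theta',\theta'$, where $1/\theta+2/\theta'=1$. As
$1\leq\theta n\leq\lambda N$, convexity in $x$ gives
\[
\La(1+xm)^{\theta n}\Ra_\xi\leq 1-x+x\La(1+m)^{\theta n}\Ra_\xi\leq1+Cx\,.
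\]
For the other two factors we use $(1+\zeta)^j\leq1+j\zeta(1+\zeta)^j$ and
$1+\zeta\leq e^{\sqrt\zeta}$, which hold for $\zeta\geq0$, $j\geq1$. They yield
\begin{align}
\La(1+gY/N^2)^{\theta'n}\Ra_\xi
&\leq1+\frac{Cg}{N}\La Ye^{C\sqrt{gY}}\Ra_\xi\leq1+\frac{C_b}{N}\,,
\label{Ybound}\\
\La\bigl(1+Z(x+1/N)\bigr)^{\theta'p}\Ra_\xi&\leq1+C(x+1/N)\,.\nonumber
\end{align}
Hence
$\langle\Phi^{\mu+1}\rangle_\xi\leq(1+|Q|)^pX^{n_\mu}e^{Ax+A_b/N}$, and the
constant $A$ does not depend on $b$. On the other hand $X_\mu\geq X(1+bx/N)$ and
$n_\mu\geq\delta N$, so that for $N\geq b$
\[
X^{n_\mu}\leq X_\mu^{\,n_\mu}\,e^{-b\delta x/2}\,.
\]
The choice $b=2A/\delta$ now gives
$\langle\Phi^{\mu+1}\rangle_\xi\leq e^{A_b/N}\Phi^\mu$. Moreover
$\Phi^0\leq(1+|Q^0|)^p\exp(\lambda e^{bt}q^0)$ is bounded, and
$(1+q/N)^{\delta N}\geq(1+\delta q/j)^j$ for $\delta N\geq j$. We arrive at the
central estimate:
\begin{equation}
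\La(1+|Q^L|)^p\,(1+q^L)^j\Ra=O(1)\qquad\mbox{for every $j$, if }pt<\lambda\,.
\label{key}
\end{equation}
Since the inequality $pt<\lambda$ is strict, (\ref{key}) also holds for a
slightly larger $p$. By H\"older's inequality and (\ref{local}), the sequences
with $T\leq L$ then contribute less than any power of $1/N$ to the average in
(\ref{general}). The other sequences are covered by (\ref{local}). This proves
(\ref{general}).

We now return to the rule (\ref{rule}). Conditions (a) and (b) hold for every
$D$ and $\alpha$, by what was said about $G$ and because $\xi$ and $s$ have all
moments. Let $D=2$, $q=|W_1|^2$ and $\rho=|\xi|^2/N$. Then (c2) holds with
\[
Z=C(1+\rho)\bigl(1+|y|^2+|s|^2+|h_1|^2/(1+q)\bigr)\,.
\]
To check (c1), note that $u\leq2I$, and that $\ln v\leq v/2+\ln2-1$ implies
$u+v\leq4I+2$. Therefore
\begin{equation}
u(1+u+v)\leq6I+8I^2\,,\qquad\ln M\leq2\ln(1+CI)\,.
\label{elem}
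\end{equation}
So $\lambda_c>0$, and $\lambda_c<\infty$ because $M>1$ for large $u$. The convex
function $\gamma$ is finite, and the supremum defining it is attained. At
$(u,v)=(0,1)$ we have $M=1$ and $I=0$. Thus $\ln M$ may be replaced by
$\ln^+\!M=\max(0,\ln M)$ in that supremum, and $\gamma$ vanishes exactly on
$[0,\lambda_c]$.

Let $w_i$ be a column of $W_1$ and $s_{1i}$ its target. Let $uN$ be the square
of the component of $\xi$ along $w_i$ (along any direction if $w_i=0$), and let
$v=\rho-u$. For any $0<\epsilon\leq1$,
\begin{align*}
|w_i'|^2&=|w_i|^2M(u,v)+\frac{2\eta}{N}(1-\eta\rho)\,s_{1i}\,w_i^T\xi
+\frac{\eta^2\rho}{N}s_{1i}^2\\
&\leq|w_i|^2(1+m_i)+\frac{C_\epsilon}{N}(1+\rho)\,s_{1i}^2\,,
\end{align*}
where $1+m_i=\max(1,M)+\epsilon u(1+\rho)$. Summing over $i$ gives the
inequality in (c1), with $m$ a convex combination of the $m_i$ and
$Y=C_\epsilon(1+\rho)|s_1|^2$. The condition on $Y$ follows from
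$j\sqrt Y\leq\frac\beta2|s|^2+C(1+\rho)$ and the Cauchy--Schwarz inequality.

By (\ref{elem}), $\ln(1+m_i)\leq\ln^+\!M+6\sqrt\epsilon\,I$. Given
$\bar\lambda$ and $0<\kappa<1$, choose $\epsilon$ with
$6\bar\lambda\sqrt\epsilon\leq\kappa/2$. For $\lambda\leq\bar\lambda$ the
definition of $\gamma$ then gives
\[
\lambda\ln(1+m_i)\leq\gamma\Bigl(\frac{\lambda}{1-\kappa}\Bigr)
+\Bigl(1-\frac\kappa2\Bigr)I(u,v)\,.
\]
The variables $u$ and $v$ are independent, $Nu$ is the square of a standard
normal variable, and the density of $v$ is proportional to
$v^{-3/2}e^{-NI(0,v)}$. So by Laplace's method
$\langle e^{(1-\kappa/2)NI}\rangle_\xi\to2/\kappa$. Using convexity to pass from
the $m_i$ to $m$, we obtain
\begin{equation}
\La(1+m)^{\lambda N}\Ra_\xi\leq
C_\kappa\exp\Bigl[N\gamma\Bigl(\frac{\lambda}{1-\kappa}\Bigr)\Bigr]
\qquad\mbox{for }1/N\leq\lambda\leq\bar\lambda\,.
\label{mom}
\end{equation}
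Thus (c1) holds for every $\lambda<\lambda_c$, and (\ref{general}) gives the
first part of (I). The second part follows in the same way from (\ref{local})
and (\ref{key}), because $\epsilon_g$ is Lipschitz on $U$ and
$\epsilon_g\leq C(1+q)(1+|Q|)^2$.

The same estimates give the upper bound in (II). Take $b=0$, so that
$X_\mu=1+q^\mu/N$. Then (c1) and (c2) imply
\[
X_{\mu+1}\leq X_\mu(1+m_\mu)(1+Y_\mu/N^2)\,,\qquad
1+|Q^{\mu+1}|\leq(1+|Q^\mu|)(1+Z_\mu)X_\mu\,.
\]
Since $X_0^{pL}$ is bounded, iteration yields
\[
(1+|Q^L|)^p\leq C\prod_{\nu<L}(1+Z_\nu)^p\,
\bigl[(1+m_\nu)(1+Y_\nu/N^2)\bigr]^{p(L-\nu)}\,.
\]
We average over the examples one at a time, starting with the last. For any
$\theta>1$, H\"older's inequality with (\ref{Ybound}) and (\ref{mom}) bounds the
contribution of step $\nu$ by
\[
C\exp\Bigl[N\gamma\Bigl(\frac{\theta p(L-\nu)}{(1-\kappa)N}\Bigr)\Bigr]\,.
\]
The exponents form a Riemann sum. Letting first $N\to\infty$, and then
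$\theta\to1$ and $\kappa\to0$, gives the upper bound. For $\epsilon_g$ there is
an extra factor $1+q^L\leq NX_L$. It raises each exponent $p(L-\nu)$ by one and
does not change the limit.

For the lower bound we construct the rare sequences. Write $W=W_1$ and $K=K_1$,
and let $\sigma$ be the largest singular value of $W$. Choose a column $a$ of
$W_2$ for which the part of $W^0a^0$ orthogonal to $B$ has a norm of at least
$c$. With $h=W^T\xi$, and with $s_a$ the target of this column,
\begin{equation}
W'=W+\frac\eta N\,\xi(s_1-h)^T\,,\qquad a'=a+\frac{\eta_2}{N}(s_a-h^Ta)\,h\,.
\label{two}
\end{equation}
We must prevent $a$ from lying in a direction in which $W$ is small. So we call
a state {\em aligned} if
\begin{equation}
\sigma\geq N^{3/4},\qquad|a|\geq1,\qquad|Wa|\geq c_0\,\sigma|a|\,,
\label{aligned}
\end{equation}
with a constant $c_0\leq1/2$ which will be fixed below.

One example suffices to reach an aligned state. Let $e$ be the unit vector along
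the part of $W^0a^0$ orthogonal to $B$, and let $\omega=(W^0)^Te$. Then
$\omega^Ta^0\geq c$, and $|\omega|$ is of order one. Write $\xi=ze+\xi_*$ with
$\xi_*\perp e$, and require
\[
N^{0.9}\leq z\leq N^{0.9}+1,\qquad|\xi_*|\leq2\sqrt N,\qquad
|(W^0)^T\xi_*|+|s|\leq N^{0.1}.
\]
As $z$ is independent of $(\xi_*,s)$, this has a probability of at least
$\exp(-N^{1.8})$. It leads to
\[
W^1=-\eta N^{0.8}\bigl(e\,\omega^T+o(1)\bigr)\,,\qquad
a^1=-\eta_2N^{0.8}\bigl((\omega^Ta^0)\,\omega+o(1)\bigr)\,,
\]
and this state is aligned.

Now let the state be aligned, and let $(u,v)$ belong to a fixed finite set of
pairs with $M(u,v)\geq1$. Let $e_1,\ldots,e_K$ be orthonormal left singular
vectors of $W$, with $e_1$ belonging to $\sigma$ and with signs such that
$e_i^TWa\geq0$. Write $\xi=\sum_iz_ie_i+\xi_\perp$. We say that the example is
{\em of type} $(u,v)$ if
\begin{gather*}
1\leq z_1-\sqrt{uN}\leq2,\qquad1\leq z_i\leq2\quad(i\geq2),\\
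0\leq|\xi_\perp|^2-vN\leq1,\qquad|s|\leq N^{2/3}.
\end{gather*}
The conditions on $\xi$ have probability $e^{-NI(u,v)+o(N)}$. The condition on
$s$ fails with a probability of at most $C\exp(-\beta N^{4/3})$, which is
negligible in comparison. These and the following estimates are uniform over
aligned states.

For such an example the term containing $s_1$ in (\ref{two}) has norm
$O(N^{1/6})=o(\sigma)$. Applying $W'$ to the right singular vector which belongs
to $e_1$ gives
\begin{equation}
\sigma'\geq\sigma\,|e_1-\eta z_1\xi/N|-o(\sigma)
=\sigma\bigl(\sqrt{M(u,v)}-o(1)\bigr)\,,
\label{sigma}
\end{equation}
and clearly $\sigma'\leq C\sigma$. The singular value decomposition shows that
$\sigma z_1\leq|h|\leq2\sqrt K\sigma z_1$ and $|Wh|\geq\sigma^2z_1$. The vectors
$W'h$ and $Wh$ differ by a multiple of $\xi$, and $Wh$ is orthogonal to
$\xi_\perp$. Projecting orthogonally to $\xi$, we therefore find
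\begin{equation}
|W'h|\geq|Wh|\,\frac{|\xi_\perp|}{|\xi|}\geq c_1\sigma'|h|\,.
\label{Wh}
\end{equation}
The constant $c_1$ depends only on $K$, $\eta$ and the finite set of pairs, and
we take $c_0=\min(c_1,1)/2$. Next, by the choice of signs,
\[
h^Ta=\sum_iz_i\,e_i^TWa\geq|Wa|\geq c_0\sigma|a|\gg|s_a|\,.
\]
So $a'-a$ is a multiple of $h$ whose norm is at least
$c\sigma^2|a|/N\geq c\sqrt N|a|$. Thus $a'$ is parallel to $h$ up to a relative
error $O(N^{-1/2})$, and together with (\ref{Wh}) this gives
\begin{equation}
|a'|\geq c\,\frac{\sigma^2}{N}\,|a|\geq1\,,\qquad|W'a'|\geq c_0\sigma'|a'|\,.
\label{agrow}
\end{equation}
The new state is thus aligned as long as $\sigma'\geq N^{3/4}$.

Divide $[0,t]$ into a fixed number of equal intervals. On the interval with right
end point $\tau$, choose a pair which maximizes $p(t-\tau)\ln M-I$ if
$p(t-\tau)>\lambda_c$, and choose $(0,1)$ otherwise. All these pairs have
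$M\geq1$. Since $pt>\lambda_c$, the first has $M>1$ if the intervals are short
enough. After the initial step, require each example $\nu$ to be of the type
chosen for the time $\nu/N$, and call the corresponding values $M_\nu$ and
$I_\nu$. By (\ref{sigma}), $\sigma$ increases to at least $e^{cN}$ during the
first interval and loses at most a factor $e^{o(N)}$ later. So all states are
aligned, and
\[
2\ln\sigma^\mu\geq\sum_{1\leq\nu<\mu}\ln M_\nu-o(N)\,.
\]
Inserting this into (\ref{agrow}) gives
$\ln|a^L|\geq\sum_\nu(L-\nu)\ln M_\nu-o(N^2)$. These sequences have a
probability of at least $\exp(-N\sum_\nu I_\nu-o(N^2))$. Therefore
\[
\frac1{N^2}\ln\La|a^L|^p\Ra\geq\frac1N\sum_{1\leq\nu<L}
\Bigl[p\,\frac{L-\nu}{N}\ln M_\nu-I_\nu\Bigr]-o(1)\,.
\]
As $N\to\infty$, the right hand side is bounded below by the lower Riemann sum of
$\int_0^t\gamma(p\tau)d\tau$ for the chosen intervals. Refining the intervals
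gives the lower bound for $Q$. On the same sequences
$\epsilon_g\geq\frac14|Wa|^2-C\geq c|a|^2-C$, which completes the proof of (II).

With a third layer the balance between gain and probability is lost, and it is
enough to count degrees. Define integers $d_l(j)$ by
\begin{equation}
d_l(1)=1,\qquad d_l(j+1)=d_l(j)+2\sum_{i<l}d_i(j)\,.
\label{deg}
\end{equation}
By induction on $l$, $d_l(j)$ is a polynomial in $j$ with leading term
$(2j)^{l-1}/(l-1)!$. In particular
\begin{equation}
\sum_{j\leq L}d_D(j)\ln\frac{d_D(j)}{N}
=\frac{(D-2)\,2^{D-1}}{D!}\,t^DN^D\ln N+O(N^D)\,.
\label{sum}
\end{equation}
For the upper bound in (III), put $H=C(1+(|\xi|^2+|s|^2)/N)$ with a large $C$.
The rule (\ref{rule}) gives
\[
1+|W_l'|\leq H\,(1+|W_l|)\prod_{i<l}(1+|W_i|)^2\,,
\]
and hence
\[
1+|W_l^L|\leq C^{d_l(L+1)}\prod_{\nu<L}H_\nu^{\,d_l(L-\nu)}\,.
\]
The $H_\nu$ are independent, and $\langle H^n\rangle\leq(C(1+n/N))^n$ for
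$n\geq1$. So $\ln\langle|W_D^L|^p\rangle$ is at most $p$ times (\ref{sum}), up
to $O(N^D)$. For the other order parameters the same bound is
$O(N^{D-1}\ln N)$.

For the lower bound choose a unit vector $e$, orthogonal to $B$, with
$|e^TW_1^0\cdots W_D^0|\geq c$. Condition on the targets and on the parts of the
inputs orthogonal to $e$. The weights are then polynomials in the independent
standard normal variables $z_\nu=e^T\xi^\nu$. In (\ref{rule}) the term of highest
total degree comes from $-\eta_lh_{l-1}h_l^T/N$. By induction on $\mu$,
\begin{equation}
W_l^\mu=\Omega_l^\mu\prod_{\nu<\mu}\Bigl(\frac{z_\nu^2}{N}\Bigr)^{d_l(\mu-\nu)}
+\mbox{terms of lower total degree}\,,
\label{top}
\end{equation}
where $\Omega_l^0=W_l^0$ and
\[
\Omega_l^{\mu+1}=-\eta_l\,\omega_{l-1}^\mu(\omega_l^\mu)^T\,,\qquad
\omega_0^\mu=e,\quad\omega_l^\mu=(\Omega_l^\mu)^T\omega_{l-1}^\mu\,.
\]
These coefficients do not depend on the variables we have conditioned on. They
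satisfy
$\omega_l^{\mu+1}=-\eta_l\,(\omega_{l-1}^\mu)^T\omega_{l-1}^{\mu+1}\;\omega_l^\mu$.
So each $\omega_l^\mu$ remains a multiple of $\omega_l^0$, and
\[
|\omega_l^{\mu+1}|=\eta_l\,|\omega_{l-1}^\mu|\,|\omega_{l-1}^{\mu+1}|\,
|\omega_l^\mu|\,.
\]
All $|\omega_l^0|$ are of order one by the choice of $e$. Induction on $l$ gives
$|\omega_l^\mu|\geq e^{-C(1+\mu)^l}$, and so some entry of $\Omega_D^L$ is at
least $e^{-CN^D}$ in absolute value.

Let $f$ be a polynomial of total degree $n$ in independent standard normal
variables. Suppose that it contains the term $\Omega\prod z_\nu^{n_\nu}$ with
$\sum n_\nu=n$. The orthogonality of the Hermite polynomials gives
$\langle f^2\rangle\geq\Omega^2\prod n_\nu!$. The hypercontractive bound
$\langle f^4\rangle^{1/4}\leq3^{n/2}\langle f^2\rangle^{1/2}$, see \cite{Jan},
and H\"older's inequality give
$\langle|f|\rangle\geq3^{-n}\langle f^2\rangle^{1/2}$. We apply this to the
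chosen entry of (\ref{top}), for which $n_\nu=2d_D(L-\nu)$ and $n=O(N^D)$. By
Stirling's formula $\ln\langle|W_D^L|\rangle$ is at least (\ref{sum}), up to
$O(N^D)$. Jensen's inequality extends the bound to all $p\geq1$, and (III) is
proved.

The lifetime cannot be read off from the deterministic equations. To see this,
let $D=2$ and $0<\eta<2$, and replace the learning rate of the first layer by
$\eta/\max(1,|\xi|^2/N)$. For a typical input this is a change of order
$N^{-1/2}$. So (a), (b) and (c2) hold as before, with the same $G$. But with
$h=w_i^T\xi$ and $s=s_{1i}$, the increment of $|w_i|^2$ is now at most $\eta/N$
times the positive part of
\[
2h(s-h)+\eta(s-h)^2=2s(s-h)-(2-\eta)(s-h)^2\leq\frac{s^2}{2-\eta}\,.
\]
Thus (c1) holds with $m=0$ and any $\lambda$. By (\ref{general}) all moments
converge at all times, although the increments of the read-out are still
quadratic.

The bound (\ref{general}) does not require linear units or Gaussian inputs, but
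we have shown it to be sharp only by means of the networks (\ref{rule}). We have
not settled convergence at the border $pt=\lambda_c$ itself. Finally, the
transition concerns averages. By (\ref{local}), the runs responsible for it are
rarer than any power of $1/N$. A simulation of a large network will therefore
keep following the deterministic equations after $t_c$, when these no longer
give the mean generalization error.

\end{document}
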